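# RECORD MIXING VERSUS RECORD-WISE NOISE IN MULTI-PARTY PRIVATE DATA RELEASE: A TIGHT SIMULATION THEOREM UNDER BOUNDED DEPENDENCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A fixed number $m$ of parties hold different attributes of $n$ i.i.d. individuals. Each publishes one $(\varepsilon,\delta)$-differentially private message, with $\varepsilon\le1$ and $\delta\ll1/n$. Suppose the population is at most $\kappa$ times the product of the parties' marginals. We show that every such release can be simulated, at the same $\varepsilon$, from private summaries of the marginals and one randomized bit per party per record. For a finite class $\mathcal P$ of populations and constant error, $O(n^m\kappa^{m-1}\log|\mathcal P|)$ records suffice, and both exponents are optimal. For all such populations on $L$-bit records, $\mathrm{poly}(n,\kappa,L)$ records suffice. We also show that logistic regression with large weights, without a model assumption on the labels, requires $2^{\Omega(d)}$ records in dimension $d$ under every two-party release.

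## BACKGROUND

[0001] Several institutions may each hold some columns of one table and wish to publish them privately. Yang, Yao, Liu, Sun, Wang and Wu (WO 2023/096571; see also Wu et al., UAI 2022) compare two methods for linear regression. The first adds Gaussian noise to every record. The second, Random Mixing prior to Gaussian Mechanism (RMGM), first combines the records through a shared random matrix. They find that mixing works better, and they propose logistic regression as an extension.

[0002] That comparison raises a general question. A party sees all of its rows and may combine them in any way, linear or not. How much can this gain over record-wise noise, across all mechanisms and all statistical tasks?

## BRIEF DESCRIPTION OF THE RESULTS

[0003] Theorem 1 simulates an arbitrary one-message release by a record-wise one, under bounded dependence.

[0004] Theorem 2 shows that the rate $n^m\kappa^{m-1}$ is optimal up to logarithms. For two parties and constant $\kappa$, RMGM itself attains the quadratic gap.

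[0005] Theorem 3 determines the sample complexity of two-party release for logistic regression with binary sub-Gaussian features and small excess risk, up to a constant factor in the exponent.

## DETAILED DESCRIPTION

[0006] A mechanism $M$ is *$(\varepsilon,\delta)$-private* if $\mathbb P[M(X)\in E]\le e^\varepsilon\,\mathbb P[M(X')\in E]+\delta$ for all events $E$ and all tables $X,X'$ differing in one row. A *randomizer* is a mechanism on one row. Throughout, $0<\varepsilon\le1$, TV is total variation distance, and $P(f)=\mathbb E_Pf$. Positive constants $c,C$ depend only on $m$ and may change between occurrences. We start with two standard tools.

[0007] **Lemma 1.** *Let an $(\varepsilon,\delta)$-private randomizer on a finite set $\mathcal X$ have output laws $M_x$, and let $Q$ be one of these laws. There are functions $h^a:\mathcal X\to[e^{-\varepsilon},e^\varepsilon]$, indexed by outputs $a$, such that for every $x$ the measure $h^a(x)Q(da)$ is a probability measure within TV distance $2\delta$ of $M_x$.*

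*Proof.* Let $f,q$ be densities of $M_x,Q$. Clip $f$ to $[e^{-\varepsilon}q,e^\varepsilon q]$. By privacy, this removes mass at most $\delta$ and adds mass at most $\delta$. Restore total mass one by moving linearly toward the upper or lower envelope. The total $L^1$ change is at most $3\delta$. Divide by $q$. ∎

[0008] **Lemma 2.** *Let $\mathcal F$ be a finite set of $[0,1]$-valued functions and $\mathcal H$ a finite set of distributions. Suppose some member of $\mathcal H$ agrees with an unknown $\mu$ within $\zeta/4$ on $\mathcal F$. Given*
$$C\big(\zeta^{-2}+(\varepsilon\zeta)^{-1}\big)\log(2|\mathcal F||\mathcal H|/\beta)$$
*samples from $\mu$, an $(\varepsilon,0)$-private mechanism outputs, with probability at least $1-\beta$, a member of $\mathcal H$ that agrees with $\mu$ within $\zeta$ on $\mathcal F$.*

*Proof.* Apply the exponential mechanism to the largest discrepancy from the empirical means. With $N$ samples, its discrepancy exceeds the best one by at most $2\log(2|\mathcal H|/\beta)/(\varepsilon N)\le\zeta/4$, except with probability $\beta/2$ (McSherry and Talwar, 2007). By Hoeffding's inequality, all empirical means are accurate within $\zeta/4$, except with probability $\beta/2$. ∎

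[0009] **Notation.** There are $m\ge2$ parties. A record is $z=(z_1,\dots,z_m)$, and party $j$ holds $z_j$, which lies in a finite set $\mathcal X_j$. Records are i.i.d. from a population $P$. The marginal of party $j$ is $P_j$, and the joint marginal of the other parties is $P_{-j}$.

[0010] **Privacy constraint.** In a *release*, the parties share a random variable $A$ that is independent of the data. Party $j$ applies a mechanism $M_j$ to $A$ and its own table, using its own coins, and publishes the result. Each $M_j$ is $(\varepsilon,\delta)$-private for every value of $A$. We write $\mathcal L(P)$ for the joint law of $A$ and the messages.

A release is *record-wise* if its records are divided in advance into disjoint groups $I_0,I_1,\dots,I_m$, used as follows.

- Party $j$ publishes a private summary of its attributes in $I_j$. No other party uses $I_j$, so the summaries carry information only about the marginals.
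- For each $i\in I_0$, party $j$ applies a private randomizer to its part of record $i$ and publishes the result. The randomizer may depend on $i$, on $A$ and on the party's own summary.

Each party still sends only one message. Adding noise to every record is a special case.

[0011] **Utility target.** One release *$\eta$-simulates* another on a class $\mathcal P$ if an analyst can turn its messages into an output whose law is within TV distance $\eta$ of the other's $\mathcal L(P)$, for every $P\in\mathcal P$. Every testing, estimation or learning guarantee about the population then transfers, with at most $\eta$ added to its failure probability.

[0012] **Assumption.** A population is *$\kappa$-dependent* if
$$P(z)\le\kappa\prod_jP_j(z_j)\quad\text{for all }z.$$
This restricts neither the dimension nor the dependence among one party's attributes. For example, a mixture of product distributions with all weights at least $w$ is $w^{1-m}$-dependent. If one of two parties holds only a balanced binary label, then $\kappa=2$. Many strong cross-party correlations can make $\kappa$ large, and Theorem 2 shows that the resulting cost is unavoidable in general.

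[0013] **Features of a mechanism.** Consider a release on $n$ records and fix the value of $A$. A *context* $\xi\in\mathcal X_j^{n-1}$ specifies all rows of party $j$ except row $i$. Given $(i,\xi)$, the mechanism $M_j$ is a randomizer of row $i$. Lemma 1 supplies a law $Q_j^{i,\xi}$ and functions $h_j^{i,\xi,a}$.

For a distribution $\nu_j$ on $\mathcal X_j$, let $\Lambda_j(\nu_j)$ be the law of the function $h_j^{i,\xi,a}$ when $i$ is uniform, $\xi\sim\nu_j^{n-1}$ and $a\sim Q_j^{i,\xi}$. For $\nu=(\nu_1,\dots,\nu_m)$, define
$$\Delta_\nu(P,P')^2=\mathbb E\big[(P-P')(h_1\otimes\dots\otimes h_m)^2\big],\qquad h_j\sim\Lambda_j(\nu_j)\text{ independent}.$$

[0014] **The simulator: dataset release.** Set $\gamma^2=c\,\eta^{2m}/(n^m\kappa^{m-1})$, with $c$ sufficiently small. The parties draw $A$ as in the original release. Party $j$ then does the following.

1. It applies Lemma 2 to $I_j$, with $\beta=\eta/(4m)$ and the parameters in [0015], and publishes the resulting distribution $\nu_j$.
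2. For each $i\in I_0$ it independently draws and publishes a function $\varphi_{j,i}$. With probability $1/2$ this is the constant $1$. Otherwise it is $(h-1)/8$ with $h\sim\Lambda_j(\nu_j)$.
3. For each $i\in I_0$ it publishes a random sign $Y_{j,i}$ whose mean is $\varphi_{j,i}$ evaluated at its part of record $i$.

Step 2 uses no further data, so steps 1 and 2 form the summary. Each sign is either constant or has mean at most $\varepsilon/4$ in absolute value on every input. The release is therefore record-wise and $(\varepsilon,0)$-private.

[0015] **The simulator: learning.** Put $Y_i=\prod_jY_{j,i}$ and $\varphi_i=\bigotimes_j\varphi_{j,i}$. The analyst computes the least squares estimate
$$\widehat P\in\arg\min_{P'\in\mathcal C}\sum_{i\in I_0}\big(Y_i-P'(\varphi_i)\big)^2 .$$
The analyst then runs the original release, with the same $A$, on $n$ synthetic records from $\widehat P$. If the candidate set $\mathcal C$ is empty, the output is arbitrary. There are two settings of the parameters.

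*(a) A finite class $\mathcal P$.* Take $\zeta=\gamma$. Let $\mathcal H_j$ be the set of $j$-th marginals of members of $\mathcal P$. Let $\mathcal F_j$ contain the indicators of $\{x:\mu(x)>\mu'(x)\}$ for $\mu,\mu'\in\mathcal H_j$. Let $\mathcal C$ contain the $P'\in\mathcal P$ with $\mathrm{TV}(P'_j,\nu_j)\le\gamma$ for all $j$.

*(b) All $\kappa$-dependent populations.* Take $\zeta=\gamma^2/n$. For each $i,x,x'$, consider
$$\xi\mapsto e^{-2}\,\mathbb E_{a\sim Q_j^{i,\xi}}\big[h_j^{i,\xi,a}(x)\,h_j^{i,\xi,a}(x')\big].$$
Let $\mathcal F_j$ contain the constant $1$ and all functions obtained from these by fixing all but one row of $\xi$. Let $\mathcal H_j$ contain all empirical distributions on $\lceil C\zeta^{-2}\log(2|\mathcal F_j|)\rceil$ points. Let $\mathcal C$ contain the $\kappa$-dependent $P'$ such that each $P'_j$ agrees with $\nu_j$ within $\zeta$ on $\mathcal F_j$.

[0016] **Theorem 1.** *Let $0<\eta\le1/2$. Consider any $(\varepsilon,\delta)$-private $m$-party release on $n$ records, with $n\delta\le c\eta$. An $(\varepsilon,0)$-private record-wise release on $N$ records $\eta$-simulates it in each of the following settings.*

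*(a) On any finite class $\mathcal P$ of $\kappa$-dependent populations, with*
$$N\le C\,n^m\kappa^{m-1}\eta^{-2m}\log(|\mathcal P|/\eta).$$

*(b) On the class of all $\kappa$-dependent populations on $L$-bit records, with $N\le CL^2(n\kappa/\eta)^{8m}$.*

[0017] The obstacle in the proof is that the parties' contexts describe the same individuals. They act as correlated randomness whose law depends on the unknown population. The simulator must draw contexts independently, and the density ratio between the two laws can be $\kappa^{n-1}$. The next lemma avoids this exponential loss.

**Lemma 3 (decoupling).** *Fix the value of $A$. Let $P,P'$ be $\kappa$-dependent, let $P^t=(1-t)P+tP'$, and let $\nu^t$ be the tuple of marginals of $P^t$. Then*
$$\mathrm{TV}\big(\mathcal L(P),\mathcal L(P')\big)\le C\big(\sqrt\theta+n\delta\big),\qquad \theta=n\kappa^{1-1/m}\sup_{0\le t\le1}\Delta_{\nu^t}(P,P')^{2/m}.$$

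[0018] *Proof. Step 1: differentiation.* We may assume $\theta\le1$ and $n\delta\le1$. Let $\mu_j=(P_j+P'_j)/2$ and $\mu=\bigotimes_j\mu_j$. Unless stated otherwise, norms and inner products are those of $L^2(\mu)$ or its factors. The function $\psi=(P'-P)/\mu$ satisfies $|\psi|\le2^m\kappa$ and $\|\psi\|_1\le2$. Hence $\|\psi\|^2\le C\kappa$.

Fix a $[0,1]$-valued function $T$ of the messages and $t\in(0,1)$. Put $\tau=\min(t,1-t)$. In an *auxiliary experiment*, draw $i$ uniformly and draw the other $n-1$ records from $P^t$. Let $\xi_j$ be party $j$'s part of them. Draw $a_j\sim Q_j^{i,\xi_j}$ independently, and put $h_j=h_j^{i,\xi_j,a_j}$. The product rule and Lemma 1 give
$$\frac{d}{dt}\,\mathbb E_{\mathcal L(P^t)}T=n\langle\psi,f\rangle+O(n\delta),\qquad f=\mathbb E\big[T(a)\,h_1\otimes\dots\otimes h_m\big].\tag{1}$$

Here the $h_j$ are dependent, but each has law $\Lambda_j(P^t_j)$. Let $K_j=\mathbb E[h_jh_j^*]$, a positive semidefinite operator on $L^2(\mu_j)$. We also let it act on coordinate $j$ of any tensor product. Then
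$$\Delta_{\nu^t}(P,P')^2=\langle\psi,K_1\cdots K_m\psi\rangle.\tag{2}$$

[0019] *Step 2: one row has little influence outside $O(\kappa)$ directions.* Fix a party $l$ and define the random function
$$G(x)=\mathbb E\big[T(a)h_l(x)\mid i,\xi_{-l},a_{-l}\big]\in[0,1].$$
We claim that there is a nonrandom orthogonal projection $W$ on $L^2(\mu_l)$, of rank at most $8\kappa$, with
$$\mathbb E\|(I-W)G\|^2\le C/(n\tau).\tag{3}$$

Given $(i,\xi_{-l},a_{-l})$, let $G^\circ_i(x)$ be the mean of $T$ when $\xi_l$ is drawn conditionally on $\xi_{-l}$ and $a_l$ comes from the true mechanism with $x$ in row $i$. Lemma 1 gives $|G-G_i^\circ|\le2\delta$.

Now run the real release on records $Z_1,\dots,Z_n\sim P^t$. Condition on the tables and messages of all parties except $l$. The rows of party $l$ remain independent, with laws $P^t(\cdot\mid Z_{i,-l})$. If we also condition on its row $i$, the mean of $T$ is $G_i^\circ(Z_{i,l})$. After centering, these $n$ conditional means are projections of $T$ onto mutually orthogonal spaces. Therefore
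$$\sum_i\operatorname{Var}_{P^t(\cdot\mid Z_{i,-l})}(G_i^\circ)\le1/4.$$

Take expectations. In term $i$, the row $Z_{i,-l}$ is independent of $\xi_{-l}$. Given both, Lemma 1 puts the law of $a_{-l}$ within $2m\delta$ of a law that dominates $e^{-m}\bigotimes_{j\ne l}Q_j^{i,\xi_j}$. This last measure does not depend on $Z_{i,-l}$. Consequently, in the auxiliary experiment,
$$n\,\mathbb E\,\mathcal E(G)\le C(1+n\delta)\le C,\qquad\text{where }\mathcal E(g)=\mathbb E_{P^t}\operatorname{Var}\big(g(z_l)\mid z_{-l}\big).\tag{4}$$

Let $S:L^2(P^t_l)\to L^2(P^t_{-l})$ be conditional expectation. It is a contraction, and $\mathcal E$ is the quadratic form of $I-S^*S$. Its Hilbert–Schmidt norm satisfies
$$\|S\|_{\rm HS}^2=\sum_z\frac{(P^t)^2}{P^t_lP^t_{-l}}\le2\sum_z\frac{P^2}{P_lP_{-l}}+2\sum_z\frac{P'^2}{P'_lP'_{-l}}\le4\kappa .$$
The first inequality uses $(P^t)^2\le2(1-t)^2P^2+2t^2P'^2$. For the second, bound $P/P_l$ by $\kappa\prod_{j\ne l}P_j$ and sum over $z_l$ first, and do the same for $P'$.

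Thus at most $8\kappa$ eigenvalues of $S^*S$ exceed $1/2$. Let $V$ be the span of their eigenvectors. The squared $L^2(P^t_l)$ distance from any $g$ to $V$ is at most $2\mathcal E(g)$. Since $P^t_l\ge2\tau\mu_l$, inequality (4) gives (3), with $W$ the projection onto $V$.

[0020] *Step 3: a bound for each pair of parties.* We show that for all $j\ne l$ and $\phi\in L^2(\mu)$,
$$|\langle\phi,f\rangle|\le\frac{C}{\sqrt{n\tau}}\,\|K_j^{1/2}\phi\|+C\sqrt\kappa\,\|K_j^{1/2}K_l^{1/2}\phi\|.\tag{5}$$

Identify $L^2(\mu)$ with the operators $L^2(\mu_{-l})\to L^2(\mu_l)$ under the Hilbert–Schmidt norm. Let $H=\bigotimes_{k\ne l}h_k$. Since $\|h_k\|\le e$ for every $k$, we have $\mathbb E[HH^*]\preceq CK_j$, whatever the dependence among the $h_k$. Using the pseudoinverse, write $H=K_j^{1/2}H'$ almost surely, with $\mathbb E[H'H'^*]\preceq CI$. By Cauchy–Schwarz, every real random variable $U$ satisfies
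$$\|\mathbb E[UH']\|^2\le C\,\mathbb EU^2.\tag{6}$$

The vector $H'$ is determined by $(i,\xi_{-l},a_{-l})$. Hence $f=FK_j^{1/2}$, where
$$F=\mathbb E[GH'^*]=\mathbb E[T(a)h_lH'^*].$$
Apply (6) to the coordinates of $(I-W)G$ in an orthonormal basis. With (3), this gives $\|(I-W)F\|_{\rm HS}\le C/\sqrt{n\tau}$. Next apply (6) to $U=T(a)\langle h_l,u\rangle$ for arbitrary $u$. This gives $FF^*\preceq CK_l$, so $F=K_l^{1/2}F'$ with $\|F'\|_{\rm op}\le C$.

Let $\Pi$ be the orthogonal projection onto the range of $F^*W$. Its rank is at most $8\kappa$, and $WF(I-\Pi)=0$. Therefore
$$F=(I-W)F(I-\Pi)+K_l^{1/2}F'\Pi,\qquad\|F'\Pi\|_{\rm HS}\le C\sqrt\kappa.$$
Pairing with $\phi K_j^{1/2}$ proves (5).

[0021] *Step 4: choosing the pair.* Expand $\psi$ in the tensor product of orthonormal eigenbases of $K_1,\dots,K_m$. Each basis vector has eigenvalues $\lambda_1,\dots,\lambda_m$. Write $\lambda$ for their product. Assign the vector to the pair $(j,l)$ indexing its smallest and second smallest eigenvalues, breaking ties arbitrarily. Then
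$$\lambda_j\le\lambda^{1/m},\qquad\lambda_j\lambda_l\le\lambda^{2/m}.$$

Apply (5) to the part of $\psi$ assigned to each pair. For $p\in\{1/m,2/m\}$, Hölder's inequality and (2) bound the sum of the squared coefficients of $\psi$, weighted by $\lambda^p$, by $\|\psi\|^{2-2p}\Delta_{\nu^t}^{2p}$. Hence
$$n|\langle\psi,f\rangle|\le C\Big(\frac n\tau\,\kappa^{1-1/m}\Delta_{\nu^t}^{2/m}\Big)^{1/2}+Cn\sqrt\kappa\,\big(\kappa^{1-2/m}\Delta_{\nu^t}^{4/m}\big)^{1/2}\le C\sqrt{\theta/\tau}+C\theta.$$
Since $\tau^{-1/2}$ is integrable, integrating (1) and taking the supremum over $T$ proves the lemma. ∎

[0022] *Proof of Theorem 1.* Note that $n\gamma\le\sqrt c\,\eta$. If $\varepsilon<\gamma$, any two tables give releases within TV distance $mn(2\varepsilon+\delta)\le\eta$, and simulation needs no data. So assume $\varepsilon\ge\gamma$, and condition on $A$.

In (a), the true marginals belong to the sets $\mathcal H_j$, and $\mathcal F_j$ witnesses the TV distance between any two members. In (b), sampling shows that $\mathcal H_j$ contains a $\zeta/4$-approximation of $P_j$ on $\mathcal F_j$. In both cases Lemma 2 gives $P\in\mathcal C$ with probability at least $1-\eta/4$. Condition on such a $\nu$.

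The pairs $(\varphi_i,Y_i)$ are now i.i.d., with $\mathbb E[Y\mid\varphi]=P(\varphi)$. Since $\mathbb Eh_j(x)=1$ for every $x$, the matrices of second moments satisfy
$$\mathbb E[\varphi_j\varphi_j^{\mathsf T}]=\tfrac12\mathbf 1\mathbf 1^{\mathsf T}+\tfrac1{128}\mathbb E[(h_j-\mathbf 1)(h_j-\mathbf 1)^{\mathsf T}]\succeq\tfrac1{128}\mathbb E[h_jh_j^{\mathsf T}].$$
Taking tensor products gives
$$\Delta_\nu(P,P')^2\le128^m\,\mathrm{err}(P'),\qquad \mathrm{err}(P')=\mathbb E\big[(P'-P)(\varphi)^2\big].\tag{7}$$

It now suffices to prove two facts in each case. First, $\mathrm{err}(\widehat P)\le\gamma^2$ except with probability $\eta/4$. Second, this bound implies $\mathrm{TV}(\mathcal L(P),\mathcal L(\widehat P))\le\eta/2$.

[0023] *Case (a).* Put $u=(P'-P)(\varphi)\in[-2,2]$. On one record, the squared error of $P'$ exceeds that of $P$ by $X=u^2-2u(Y-P(\varphi))$. Hoeffding's lemma gives
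$$\mathbb E[e^{-X/4}\mid\varphi]\le e^{-u^2/8}\le1-u^2/16.$$
So $P'$ fits at least as well as $P$ with probability at most $\exp(-|I_0|\,\mathrm{err}(P')/16)$. A union bound proves the first fact when $|I_0|\ge16\gamma^{-2}\log(4|\mathcal P|/\eta)$.

For $P'\in\{P,\widehat P\}$, pass each coordinate independently through the channel given by a maximal coupling of $P'_j$ and $\nu_j$. This moves $P'$ by at most $m\gamma$ in TV and makes its marginals exactly $\nu$. It also preserves $\kappa$-dependence, because the channels can be applied to both sides of the defining inequality.

By (7) and the boundedness of the features, the two modified populations are at $\Delta_\nu$-distance at most $C\gamma$. Every mixture of them has marginals $\nu$. Lemma 3 therefore gives
$$\mathrm{TV}\big(\mathcal L(P),\mathcal L(\widehat P)\big)\le2mn\gamma+C\big(n^m\kappa^{m-1}\gamma^2\big)^{1/(2m)}+Cn\delta\le\eta/2.$$
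Each of the $m+1$ groups needs at most $C\gamma^{-2}\log(|\mathcal P|/\eta)$ records.

[0024] *Case (b).* The average squared error is a quadratic function of $P'$. Its nonconstant coefficients come from the averages of $\varphi(z)\varphi(z')$ and $Y\varphi(z)$, of which there are at most $2^{2L+1}$. Take $|I_0|\ge C\gamma^{-4}(L+\log(1/\eta))$. Except with probability $\eta/4$, all these averages are within $\gamma^2/6$ of their means. The objective is then uniformly within $\gamma^2/2$ of its mean, so $\mathrm{err}(\widehat P)\le\gamma^2$.

Every mixture of $P$ and $\widehat P$ has marginals $\nu_j^t$ that agree with $\nu_j$ within $\zeta$ on $\mathcal F_j$. Replace the context rows one at a time. This shows that $\mathbb E[h_j(x)h_j(x')]$ differs by at most $e^2n\zeta=e^2\gamma^2$ between $\Lambda_j(\nu_j^t)$ and $\Lambda_j(\nu_j)$. Moreover,
$$\Delta_\nu(P,\widehat P)^2=\sum_{z,z'}(P-\widehat P)(z)\,(P-\widehat P)(z')\prod_j\mathbb E[h_j(z_j)h_j(z'_j)].$$
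Hence $\Delta_{\nu^t}^2\le\Delta_\nu^2+C\gamma^2\le C\gamma^2$, and Lemma 3 proves the second fact.

Finally, $\log|\mathcal F_j|\le CnL$ and $\log|\mathcal H_j|\le CnL^2\zeta^{-2}$. So $N\le Cn^5L^2\gamma^{-8}\le CL^2(n\kappa/\eta)^{8m}$. ∎

[0025] **Optimality.** We compare the two kinds of release on explicit populations, using a standard bound for local privacy.

**Lemma 4.** *Let $(P_{\sigma,+},P_{\sigma,-})$ be pairs of populations, indexed by a random $\sigma$ and all having the same marginals. Suppose that for all functions $h_j:\mathcal X_j\to[e^{-\varepsilon},e^\varepsilon]$,*
$$\mathbb E_\sigma\big[(P_{\sigma,+}-P_{\sigma,-})(h_1\otimes\dots\otimes h_m)^2\big]\le\rho.$$
*If an $(\varepsilon,\delta)$-private record-wise release on $N$ records, with $N\delta\le c$, determines the sign with probability $2/3$ on every population, then $N\ge c/\rho$.*

*Proof.* Condition on $A$ and the summaries, whose joint law is the same for all these populations. Replace the randomizers using Lemma 1, at a TV cost of $CN\delta$. The reports on different records are independent. Relative to $\bigotimes_jQ_j$, the reports on one record have density $P_{\sigma,\pm}(\bigotimes_jh_j^{a_j})\ge e^{-m}$. Their KL divergence is at most their $\chi^2$ divergence, which averages to at most $e^m\rho$ over $\sigma$. Pinsker's and Jensen's inequalities give $1/3\le C(\sqrt{N\rho}+N\delta)$. ∎

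[0026] **Theorem 2.** *In each part, the populations have uniform marginals and each carries a sign $b$. The lower bounds apply to every $(\varepsilon,\delta')$-private record-wise release with $N\delta'\le c$ that determines $b$ with probability $2/3$.*

*(a) Let $m\ge2$, $\varepsilon=1$, $D\ge C$ and $\ell\ge1$. There is a class with $\kappa=2^{\ell+1}(4\ell)^{m-1}$ and $\log|\mathcal P|\le C(\ell+\log D)$ on which a $(1,0)$-private release determines $b$ with probability $0.9$ from $n\le CD(\log^4D+\ell^2)$ records. A record-wise release needs*
$$N\ge cD^m(2^\ell/\ell)^{m-1}\ge c\,n^m\kappa^{m-1}/\log^C(n\kappa).$$

*(b) Let $m=2$, $D\ge2$ and $0<\delta\le1/2$. There is a class with $\kappa=2$ and $|\mathcal P|=2D^2$ on which $(\varepsilon,\delta)$-private RMGM, run on $O(\log D)$ disjoint groups, determines $b$ with probability $0.9$ from $n\le C\varepsilon^{-2}D\log D\log(1/\delta)$ records. A record-wise release needs $N\ge cD^2/\varepsilon^4$.*

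[0027] *Proof of (a): the populations.* The parameters are $b\in\{\pm1\}$, $s\in[D]^m$ and $t_1,\dots,t_m\in\mathbb F_2^\ell$, with $t_m=0$. A record has three independent parts.

1. Party $j$ holds $u_j\in\{\pm1\}^D$. These vectors are uniform subject to $u_1(s_1)=\dots=u_m(s_m)$.
2. Party $j$ holds $(k,\,r+t_j(k))$, where $k\in[\ell]$ and $r\in\mathbb F_2$ are uniform and the same for all parties.
3. Party $j$ holds $v_j\in\mathbb F_2^\ell$ and $y_j\in\{\pm1\}^D$. These are uniform subject to $\sum_jv_j=0$ and
$$e_{s,t}:=\prod_jy_j(s_j)(-1)^{\langle t_j,v_j\rangle}=b.$$

All marginals are uniform. The three parts have density ratios at most $2^{m-1}$, $(2\ell)^{m-1}$ and $2^{\ell+1}$, which gives the stated $\kappa$.

Let $Q$ be the uniform law of $(v,y)$ subject only to $\sum_jv_j=0$. The third part has law $(1+be_{s,t})Q$, and the $D^m2^{\ell(m-1)}$ functions $e_{s,t}$ are orthonormal under $Q$. Write $w$ for the first two parts. For $H=\bigotimes_jh_j$, Jensen's inequality and the density bounds give
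$$(P_{s,t,+}-P_{s,t,-})(H)^2\le4(4\ell)^{m-1}\,\mathbb E_{w}\langle H(w,\cdot),e_{s,t}\rangle_Q^2,$$
where on the right $w$ is uniform on the product of the parties' ranges. Average over $(s,t)$ and apply Bessel's inequality. Lemma 4 then applies with $\rho=C\ell^{m-1}/(D^m2^{\ell(m-1)})$, which proves the lower bound.

[0028] *Proof of (a): the release.* Divide the records into $J=CD$ blocks of size $B=\lceil\log^4D\rceil+\ell^2$. In each block, party $j$ publishes two items.

- It publishes an index $a_j$, drawn with probability proportional to $\exp(U_j(a_j)/8)$, where $U_j$ is the sum of its vectors $u_j$ over the block.
- It publishes a sign through $(1/2,0)$-private randomized response. If some $k\in[\ell]$ does not occur in the block, the input sign is uniform. Otherwise, the first occurrences of the values of $k$ give the party a vector $\omega+t_j$, where $\omega$ is the same for all parties. The input sign is then $y_j(a_j)(-1)^{\langle\omega+t_j,v_j\rangle}$, evaluated on the first record.

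Each item costs privacy $1/2$. All values of $k$ occur with probability at least $1-\ell e^{-\ell}\ge1/2$. When they do and $a=s$, the input signs multiply to $b$, because $\sum_jv_j=0$. The three parts of a record are independent. So, given $a=s$, the product of the published signs has correlation at least $\frac12\tanh^m(1/4)$ with $b$.

Next we show $\mathbb P[a=s]\ge c/D$. Let $\overline\Phi$ be the standard normal tail, and choose $x$ with $\overline\Phi(x)=1/D$. Cramér's theorem states that a sum of $B$ independent uniform signs exceeds $x'\sqrt B$ with probability $(1+o(1))\overline\Phi(x')$ when $0\le x'=o(B^{1/6})$. Here $x=O(\sqrt{\log D})$ and $B\ge\log^4D$. So each of the thresholds $x\sqrt B$ and $x\sqrt B+8\log D$ is exceeded with probability $(1+o(1))/D$.

With probability at least $c/D$, the common column sum exceeds the higher threshold while the other $m(D-1)$ independent column sums do not exceed the lower one. On this event each party independently selects $s_j$ with probability at least $1/2$.

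Given the common column, the indices are independent, and each wrong index has probability at most $1/(D-1)$. Each index is also marginally uniform. Hence any fixed tuple $a\ne s$ has probability at most $1/(D(D-1))$. The probability that some wrong tuple occurs three times is at most $J^3/(D(D-1))^2=O(1/D)$.

The analyst selects the most frequent tuple and takes a majority vote of the sign products in its blocks. Choosing $J/D$ large, and then $D$ large, makes this correct with probability $0.9$. ∎

[0029] *Proof of (b).* Party $j$ holds $x_j\in\{\pm1\}^D$, and the density relative to the uniform law is $1+b\,x_1(s_1)x_2(s_2)$. The difference in Lemma 4 is $2\,\mathbb E[h_1x_1(s_1)]\,\mathbb E[h_2x_2(s_2)]$. Since $|h_j-1|\le2\varepsilon$, Bessel's inequality gives $\rho=64\varepsilon^4/D^2$.

On a group of $n_0$ records, RMGM publishes $U^j=AX^j/\sqrt k+E^j$. Here $A$ is a $k\times n_0$ matrix of uniform signs, and $E^j$ has independent Gaussian entries of variance $v=8D\log(1.25/\delta)/\varepsilon^2$. Each entry of $(U^1)^{\mathsf T}U^2/n_0$ is unbiased for the corresponding cross moment. Its variance is at most
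$$1/n_0+2/k+2v/n_0+kv^2/n_0^2.$$
The terms come from sampling, mixing, the two products of data with noise, and the product of the noises. For $k=100$ and $n_0=\lceil100v\rceil$, the error is below $1/2$ with probability at least $3/4$. Medians over $O(\log D)$ groups therefore locate the one nonzero cross moment, which equals $b$. ∎

[0030] **Logistic regression.** Let the first party hold $x\in\{\pm1\}^d$. Let the second hold one more feature $z\in\{\pm1\}$ and the label $y\in\{\pm1\}$. Write $\mathbf x=(x,z)$. Let $\mathcal S$ be the class of populations with $\mathbb Ee^{\langle v,\mathbf x\rangle}\le2e^{\|v\|^2/2}$ for all $v$. The labels need not follow a logistic model.

Put $\mathrm{Risk}(w)=\mathbb E\log(1+e^{-y\langle w,\mathbf x\rangle})$. A release is *$(R,\alpha)$-accurate* if, on every population in $\mathcal S$, the analyst finds with probability $2/3$ a vector $\widehat w$ with
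$$\mathrm{Risk}(\widehat w)\le\min_{\|w\|\le R}\mathrm{Risk}(w)+\alpha.$$

**Theorem 3.** *There are absolute constants $c,C,C_0$ such that the following holds. Let $R\ge1$, $0<\alpha\le(2R)^{-C_0}$ and $q:=R^2\log^2(1/\alpha)\le d$. Every $(R,\alpha)$-accurate, $(1,\delta)$-private release with $n\delta\le c$ has*
$$n\ge(2d/q)^{cq}.$$
*Some $(1,0)$-private record-wise release is $(R,\alpha)$-accurate with $n\le(2d/q)^{Cq}$.*

For $R=1$ and $\alpha=1/d$, the sample complexity is $\exp(\Theta(\log^3d))$. For $q=d$ it is $2^{\Theta(d)}$, and this case includes an inverse polynomial $\alpha$. A trusted curator needs only $\mathrm{poly}(d,R,1/\alpha)$ records (Bassily, Smith and Thakurta, 2014).

[0031] *Proof. Step 1: an oscillation that correlates with the logistic link.* Put
$$r=R/4,\qquad\omega=\sqrt q/(8\pi),\qquad k=\lfloor\omega^2/200\rfloor,\qquad S=d^{-1/2}\sum_ix_i,$$
with $x$ uniform. A large $C_0$ makes $\omega$ and $k$ large and $R/\sqrt d$ small. We use the Fourier identity
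$$\tanh(ru)=\int_0^\infty\frac{\sin(\xi u)}{r\sinh(\pi\xi/2r)}\,d\xi.$$
With $\Phi(u)=\cos^d(u/\sqrt d)$, it gives
$$\mathbb E[\tanh(rS)\sin(\omega S)]=\int_0^\infty\frac{\Phi(\xi-\omega)-\Phi(\xi+\omega)}{2r\sinh(\pi\xi/2r)}\,d\xi.$$

The function $\Phi$ is even and decreases on $[0,\pi\sqrt d/2]$. So the numerator is nonnegative for $\xi\le\sqrt d$. On $[\omega-1,\omega]$ it is at least $1/4$, and the denominator is at most $re^{\pi\omega/2r}=r\alpha^{-1/4}$. The range $\xi>\sqrt d$ contributes at most $Ce^{-2\pi\sqrt d/R}\le C\alpha^{2\pi}$ in absolute value. Hence
$$\mathbb E[\tanh(rS)\sin(\omega S)]\ge c\alpha^{1/4}/R.\tag{8}$$

[0032] *Step 2: a bounded witness.* Let $\mathcal U$ be the span of the parities of degree at most $k$ or at least $d-k$. Bonami's inequality states that $\|p\|_4\le3^{k/2}\|p\|_2$ for polynomials of degree at most $k$. For $p\in\mathcal U$, apply it to the low part, and to the high part multiplied by the full parity. Hölder's inequality then gives $\|p\|_2\le2\cdot3^k\|p\|_1$.

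The squared moduli of the Fourier coefficients of $e^{i\omega S}$ give the degree the law $\mathrm{Bin}(d,\sin^2(\omega/\sqrt d))$. Its mean lies in $[\omega^2/2,\omega^2]$. By Chernoff's bound, the degrees in $\mathcal U$ have total weight at most $2e^{-\omega^2/24}$. Thus every $p\in\mathcal U$ with $\|p\|_1\le2$ satisfies
$$|\mathbb E[p\sin(\omega S)]|\le6\cdot3^ke^{-\omega^2/48}\le6e^{-\omega^2/70}\le\alpha.$$

Any $p$ with $\|p\|_1>2$ is at $L^1$ distance at least $1$ from $\tanh(rS)$. Together with (8), this shows that the $L^1$ distance from $\tanh(rS)$ to $\mathcal U$ is at least $c\alpha^{1/4}/R$. By duality there is a function $\chi$ with
$$|\chi|\le1,\qquad\chi\perp\mathcal U,\qquad\mathbb E[\chi\tanh(rS)]\ge c\alpha^{1/4}/R.$$
Average $\chi$ over permutations of the coordinates, which preserves these properties. By Parseval's identity, every squared Fourier coefficient of $\chi$ is now at most $1/\binom dk$.

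[0033] *Step 3: the populations.* Let $a=\mathbb E[S\tanh(rS)]/\mathbb E|S|\in(0,1)$. The Berry–Esseen theorem gives $\mathbb P[1/R\le|S|\le2/R]\ge c/R$. Therefore
$$1-a\ge\mathbb E\big[|S|e^{-2r|S|}\big]\ge c/R^2.$$

For $s\in\{\pm1\}^d$, let $S_s$ and $\chi_s$ denote $S$ and $\chi$ evaluated at $(s_ix_i)_i$. For $b\in\{-1,0,1\}$, let $P_{s,b}$ have density
$$1+a\,y\operatorname{sign}(S_s)+b(1-a)\,z\,\chi_s(x)$$
relative to the uniform law, with $\operatorname{sign}(0)=0$. The density lies in $[0,2]$, and both marginals are uniform. So $P_{s,b}$ is $2$-dependent and belongs to $\mathcal S$.

Fix $s$ and write $\mathrm{Risk}_b$ for the risk under $P_{s,b}$. Its gradient is $\frac12\mathbb E[(\tanh(\langle w,\mathbf x\rangle/2)-y)\mathbf x]$. By symmetry and the choice of $a$, the vector $w_0=(2rs/\sqrt d,\,0)$ is a global minimizer of $\mathrm{Risk}_0$. The three risks agree at $w_0$. There the derivative of $\mathrm{Risk}_b$ in the last coordinate is $bg$, where
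$$g=\tfrac12(1-a)\,\mathbb E[\chi\tanh(rS)],\qquad c\alpha^{1/4}/R^3\le g\le r/2.$$

The second derivative in that coordinate is at most $1/4$. For $b=\pm1$, a step of $-4bg$ therefore lowers $\mathrm{Risk}_b$ by at least $2g^2>\alpha$. The new vector has norm at most $2r+4g\le R$. On the other hand,
$$\tfrac12\big(\mathrm{Risk}_1(w)+\mathrm{Risk}_{-1}(w)\big)=\mathrm{Risk}_0(w)\ge\mathrm{Risk}_0(w_0)\quad\text{for all }w.$$
So no vector is accurate for both signs. An accurate release must have $\mathrm{TV}(\mathcal L(P_{s,1}),\mathcal L(P_{s,-1}))\ge1/3$ for every $s$.

[0034] *Step 4: the lower bound.* For fixed $h_1,h_2$ bounded by $e$ and uniform $s$,
$$\mathbb E_s\big[(P_{s,1}-P_{s,-1})(h_1\otimes h_2)^2\big]\le C\sum_{I\subseteq[d]}\widehat\chi(I)^2\,\widehat h_1(I)^2\le C\Big/\binom dk.$$
The marginals do not depend on $s$, so neither do the feature laws in Lemma 3. Apply that lemma, and average over $s$ and $A$ using Jensen's inequality:
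$$\frac13\le C\left(n^2\Big/\binom dk\right)^{1/4}+Cn\delta.$$
Hence $n\ge c(d/k)^{k/2}\ge(2d/q)^{cq}$.

[0035] *Step 5: the upper bound.* Now take $k=\lceil Cq\rceil$ and $B=8R\sqrt k$. The function $F(u)=\log(1+e^{-u})$ is analytic for $|\operatorname{Im}u|\le1$, and there $|F(u)|\le C(1+|u|)$.

Bernstein's theorem says that a function analytic and bounded by $M$ in the Bernstein ellipse of parameter $\varrho$ has a degree-$k$ approximation on $[-1,1]$ with error at most $2M\varrho^{-k}/(\varrho-1)$. Rescale and take $\varrho=1+1/B$. This gives a polynomial $p$ with $|F-p|\le CB^2e^{-k/(2B)}$ on $[-B,B]$. Outside that interval, Chebyshev's growth bound gives $|F|+|p|\le CB^2(2|u|/B)^k$.

Let $u=y\langle w,\mathbf x\rangle$ with $\|w\|\le R$. Every population in $\mathcal S$ has $\mathbb Eu^{2k}\le4(2kR^2/e)^k$. Hence
$$\big(\mathbb E[(F(u)-p(u))^2]\big)^{1/2}\le CB^2\big(e^{-\sqrt k/(16R)}+e^{-k}\big)\le\alpha/4.$$
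In particular, $p(u)$ has $L^2$ norm at most $3R$ under the uniform law.

For every $w$, the function $p(u)$ is a combination of the same $J\le2\sum_{i\le k}\binom{d+1}{i}\le(2d/q)^{Cq}$ parities of $(\mathbf x,y)$. Its coefficients have $\ell_1$ norm at most $3R\sqrt J$. Give each parity its own group of $CR^2J\alpha^{-2}\log J$ records. On that group, each party publishes its factor of the parity by randomized response.

With probability at least $2/3$, the rescaled products estimate every parity mean within $\alpha/(12R\sqrt J)$. The analyst then knows the risk within $\alpha/2$ on the whole ball, and minimizes the estimate. The total number of records is at most $(2d/q)^{Cq}$. ∎

[0036] **Earlier work on this model.** Recent papers establish minimax rates for particular tasks on vertically partitioned data. Chakraborty, Auddy and Cai (NeurIPS 2025) treat correlation. Zare Moayedi, Yassaee, Halvachi and Najafi (arXiv:2612.20070) treat covariance matrices. Auddy, Cai and Chakraborty (arXiv:2612.06230) treat linear regression. Their non-interactive estimators privatize sums of records, and the upper bound in Theorem 2(b) is a version of that calculation. Kairouz, Oh and Viswanath (arXiv:1407.1546) prove that randomized response is optimal when each party holds a single bit. Theorem 1 covers parties with many records of arbitrary dimension, and all tasks about the population at once.

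[0037] **Earlier simulation theorems.** Kasiviswanathan, Lee, Nissim, Raskhodnikova and Smith (2008) simulate local randomizers through their likelihood ratios, and our features extend that idea. The closest method is that of Feldman and Ghazi (arXiv:1703.00066). They simulate a query on $k$ samples by single-sample queries, drawing the other samples from a reference distribution. With density ratio $\kappa$, this costs a factor $\kappa^{k-1}$. For a private release, Lemma 3 puts the number of parties in the exponent in place of the number of records.

[0038] **Borrowed tools.**

- Lemma 1 is a standard reduction from approximate to pure local privacy; compare Bun, Nelson and Stemmer (2018).
- The two uses of Lemma 2 follow Bun, Kamath, Steinke and Wu (2019) and Blum, Ligett and Roth (2008).
- The distance $\Delta_\nu$ is a maximum mean discrepancy (Gretton et al., 2012).
- Lemma 4 follows Duchi, Jordan and Wainwright (2013).
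- Agreement through the best-scoring index appears in work on common randomness (Bogdanov and Mossel, 2011).
- The duality in [0032] follows Dachman-Soled, Feldman, Tan, Wan and Wimmer (2015).
- The polynomial method in [0035] follows Zheng, Mou and Wang (2017).

Dagan and Feldman (STOC 2020) prove exponential lower bounds for large-margin classification and certain convex linear models under non-interactive local privacy. We borrow their use of random sign changes to hide an instance. Theorem 3 concerns the logistic loss itself, allows arbitrary mixing of records, and has a matching upper bound.

[0039] **Conclusion.** For a fixed number of parties and polynomially bounded dependence, mixing aligned records saves at most a polynomial number of samples. The simulation is statistical and need not be computationally efficient. We have not shown that the dependence on $\eta$, or the exponent in Theorem 1(b), is optimal. Interactive protocols are outside the scope of these results.

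## WHAT IS CLAIMED IS:

1. For fixed $m$ and $\eta$, with $\varepsilon\le1$ and $n\delta\le c\eta$, every one-message release has a record-wise $\eta$-simulation on $\kappa$-dependent populations. It uses $O(n^m\kappa^{m-1}\log(2|\mathcal P|))$ records for a finite class, and $\mathrm{poly}(n,\kappa,L)$ records for the full class on $L$-bit records (Theorem 1).

2. The exponents $m$ and $m-1$ in claim 1 are simultaneously optimal. For $m=\kappa=2$, RMGM attains the gap up to logarithms (Theorem 2).

3. For binary sub-Gaussian features, with $\varepsilon=1$, $n\delta\le c$, $R\ge1$, $\alpha\le(2R)^{-C_0}$ and $q=R^2\log^2(1/\alpha)\le d$, two-party release for logistic regression has sample complexity $(2d/q)^{\Theta(q)}$ (Theorem 3).
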